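# Theoretical Analysis of DASH: DAgger's Guarantee from the Fewest Labels

Claude

*Autonomous unpublished manuscript*

## I. Problem Statement

We ask how many labels a robot needs from a Lipschitz supervisor in order to keep the guarantee of DAgger [16]. Laskey et al. [9] bound the loss of SHIV, which skips labels at states it deems safe, by DAgger's bound plus two terms that need not decay with more iterations. We remove both terms by changing the query rule and the update, and we find the optimal dependence on the number of labels.

For a parametric policy class, a $d$-dimensional state space and horizon $T$, an excess loss of $O(1/T)$ takes $\tilde O(T^{d/(d+2)})$ noiseless labels in total, and no algorithm can lower this exponent. Sec. IV also treats nonparametric classes.

**Policies and State Distributions.** States lie in a separable metric space $(\mathcal X,\mathrm{dist})$. Controls lie in a compact convex set $\mathcal U$ of a Euclidean space, scaled to have diameter at most 1. A policy is a measurable map $\pi:\mathcal X\to\mathcal U$.

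At iteration $n=1,\dots,N$ the robot chooses a policy $\pi_n$, rolls it out once for $T$ steps under unknown Markovian dynamics, and may then request labels. Let $p_n$ be the distribution of the state at a uniformly random time of this roll out. The dynamics are *fixed* if they are the same at every iteration, and *adversarial* if they may be chosen anew before each roll out as a function of the past. Our upper bounds allow both. We write $E_n$ for expectation given everything that precedes roll out $n$.

**Supervisor.** The supervisor's policy $\tilde\pi$ is $L$-Lipschitz for a known $L>0$. A label at $x$ is a control $\tilde u\in\mathcal U$ with conditional mean $\tilde\pi(x)$ and $\|\tilde u-\tilde\pi(x)\|\le\omega$. The noiseless case is $\omega=0$.

**Objective.** The robot competes with a policy class $\Pi$, which need not contain $\tilde\pi$. As in [9], [16], define

$$\ell_n(\pi)=E_{x\sim p_n}\|\pi(x)-\tilde\pi(x)\|^2,\qquad \epsilon_N=\inf_{\pi\in\Pi}\frac1N\sum_{n=1}^N\ell_n(\pi).$$

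With a budget of $Q$ labels, we want to minimize the excess loss

$$\mathcal E_N=\frac1N\sum_{n=1}^N\ell_n(\pi_n)-\epsilon_N. \tag{1}$$

At least one of $\pi_1,\dots,\pi_N$ has loss at most $\epsilon_N+\mathcal E_N$ under its own state distribution.

**Dimension and Entropy.** Let $P(r)$ be the largest number of states with pairwise distances greater than $r$. We say $\mathcal X$ has dimension $d$ if $P(r)=\Theta(r^{-d})$ as $r\to0$.

An $\alpha$-cover is a subset of $\Pi$ that comes within $\alpha$ of every member of $\Pi$ in the supremum norm. Let $H(\alpha)$ be the logarithm of the size of a smallest one. We call $\Pi$ parametric if $H(\alpha)\le k\log(C/\alpha)$ for $0<\alpha\le1$. This holds whenever $\theta$ ranges over a bounded subset of $\mathbb R^k$ and $\pi_\theta(x)$ is Lipschitz in $\theta$, uniformly in $x$.

## II. Risk and Imputed Labels

SHIV divides states into risky and safe with One Class SVMs, and a recent method thresholds a nearest neighbor distance instead [17]. Both leave the skipped states out of training. We impute a label at a skipped state, and we correct the resulting bias with occasional random queries.

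Choose $r>0$ with $P(r)\le Q/2$, and set

$$s=Lr+2\omega,\qquad V=1+4Ns^2/Q. \tag{2}$$

In dimension $d$ without noise, we can take $s=\Theta(Q^{-1/d})$.

Given a state $x_n$, let $r_n$ be its distance to the nearest previously labeled state, and let $\hat u_n$ be that state's label. If there is no such state, let $r_n=\infty$ and let $\hat u_n\in\mathcal U$ be arbitrary. We call $\hat u_n$ the *imputed label* and

$$w_n=\min\{1,\;Lr_n+2\omega\}$$

the *risk* of $x_n$. We draw $Z_n\in\{0,1\}$ with mean $w_n^2/V$ and request a label $\tilde u_n$ only if $Z_n=1$. The *corrected label* is

$$y_n=\begin{cases}\hat u_n+\dfrac{V}{w_n^2}(\tilde u_n-\hat u_n)&:Z_n=1\\[1ex] \hat u_n&:Z_n=0.\end{cases} \tag{3}$$

Selecting points with a probability that grows with their distance from earlier selections is Meyerson's rule for online facility location [12]. Eq. 3 is the augmented inverse probability estimator [15], which is also used in active inference [19]. Plain inverse weighting appears in label efficient prediction [4]. Nearest neighbors serve as control variates for integration in [10], and fitted control variates for stochastic gradients appear in [13].

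## III. DASH: Distance-Adapted Sampling of Human labels

Corrected labels are unbiased but can lie far outside $\mathcal U$, so regret bounds for bounded labels do not apply to them. Their variance also makes them a poor way to choose among very many similar policies. DASH therefore makes coarse choices with corrected labels and fine choices with imputed labels.

The tree of learners below is due to Cesa-Bianchi et al. [3], building on [6]. To handle large labels we use the function $\psi(z)=1+z+z^2/2$ from Catoni's mean estimator [2]. It is positive and satisfies $\psi(z)\psi(-z)=1+z^4/4\ge1$.

Fix $\delta\in(0,1)$ and scales $1=\alpha_0>\dots>\alpha_J\ge0$ with $\alpha_j\le\alpha_{j-1}/2$ and $H(\alpha_J)<\infty$. Level 0 of the tree is a root, and level $j\ge1$ is a smallest $\alpha_j$-cover. Attach each node of level 1 to the root, and each deeper node to a nearest node of the previous level. Delete the nodes that lie on no path from the root to level $J$.

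For $j\ge1$, set $H_j=H(\alpha_j)+\log(2^{j+1}/\delta)$ and

$$(y_{n,j},S_j)=\begin{cases}(y_n,\;1+V)&:H_j\le Q\\(\hat u_n,\;1)&:H_j>Q,\end{cases}$$

$$D_j=4\alpha_{j-1},\qquad \tau_j=\frac{S_jH_j}{N},\qquad \lambda_j=\max\Big\{\frac12,\frac{\sqrt{\tau_j}}{D_j}\Big\},\qquad \kappa_j=\frac{\lambda_j}{4S_j}.$$

Each node $c$ starts with weight $W_{1,c}=1$. Iteration $n$ has two steps.

### A. Step 1

Compute a policy $h_{n,z}$ at every node $z$, from the leaves upward. A leaf uses its own member of $\Pi$. Any other node uses the weighted average over its children,

$$h_{n,z}=\frac{\sum_cW_{n,c}\,h_{n,c}}{\sum_cW_{n,c}}.$$

Let $\pi_n$ be the policy at the root. It lies in the convex hull of $\Pi$, and so in $\Pi$ when $\Pi$ is convex.

### B. Step 2

Roll out $\pi_n$, let $x_n$ be the state at a uniformly random time, and apply the query rule of Sec. II to $x_n$. For each node $c$ of level $j$ with parent $z$, compute

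$$\Delta_{n,c}=h_{n,z}(x_n)-h_{n,c}(x_n),$$

$$R_{n,c}=2\langle h_{n,z}(x_n)-y_{n,j},\,\Delta_{n,c}\rangle-\tfrac12\|\Delta_{n,c}\|^2,$$

$$W_{n+1,c}=W_{n,c}\,\psi(\kappa_jR_{n,c}). \tag{4}$$

## IV. Theoretical Analysis

We first state the earlier guarantees, then analyze DASH, and finally prove lower bounds. The notation $\tilde O$ hides logarithmic factors in $N$, $T$ and $1/\delta$.

**DAgger and SHIV Analysis** The earlier results assume a bounded, strongly convex loss, a no-regret learner, and infinitely many roll outs per iteration. We quote them only for comparison.

*Theorem 4.1 ([16] and [9, Theorem 4.4]):* After $\tilde O(T)$ iterations, some policy of DAgger has loss at most $\epsilon_N+O(1/T)$. If the supervisor and the learned policies are $L$-Lipschitz, some policy of SHIV has loss at most

$$\epsilon_N+O(1/T)+\eta_N+2L\sigma^2\log\frac1{\nu\rho}.$$

Here $\eta_N$ is the largest training error, and $\sigma,\nu,\rho$ are the bandwidth, slack parameter and offset of the SVM.

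When $\tilde\pi\notin\Pi$, the term $\eta_N$ can be of constant order. The last term enters as a bound on $2LF$, where $F$ is the largest squared distance from a safe state to the data. If a constant fraction of $[0,1]^d$ is safe after $Q$ labels, comparing volumes gives $F=\Omega(Q^{-2/d})$. In that case the bound reaches $O(1/T)$ only with $\Omega(T^{d/2})$ labels, even if $\eta_N=0$.

**DASH Analysis** We assume neither strong convexity nor that the learned policies are Lipschitz. Define

$$\varphi(\alpha,t)=\min\{t,\;\alpha\sqrt t\}.$$

This function is nondecreasing in both arguments and subadditive in $t$. It satisfies $\varphi(a\alpha,bt)\le\max\{b,a\sqrt b\}\,\varphi(\alpha,t)$. The main theorem rests on two lemmas.

*Lemma 4.2:* However the policies $\pi_n$ are chosen, the query rule has the following properties.

(i) We have $\|\hat u_n-\tilde\pi(x_n)\|\le w_n$ and $E_n[y_n\mid x_n]=\tilde\pi(x_n)$. For every $u\in\mathcal U$, $E_n[\|u-y_n\|^2\mid x_n]\le1+V$.

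(ii) With probability at least $1-2e^{-Q/11}$, both $\sum_nZ_n\le Q$ and $\sum_nE_nw_n^2\le4VQ$.

*Proof:* The Lipschitz condition, the noise bound and the diameter of $\mathcal U$ show that $\tilde\pi(x_n)$ and $\tilde u_n$ are both within $w_n$ of $\hat u_n$. If $w_n=0$, then $y_n=\tilde\pi(x_n)$ and (i) holds. Otherwise Eq. 3 gives the stated mean, and

$$E_n[\|y_n-\hat u_n\|^2\mid x_n]\le\frac{w_n^2}{V}\cdot\frac{V^2}{w_n^4}\cdot w_n^2=V.$$

The conditional variance of $y_n$ is therefore at most $V$. Adding $\|u-\tilde\pi(x_n)\|^2\le1$ proves (i).

For (ii), the states queried with $r_n>r$ have pairwise distances greater than $r$, so there are at most $P(r)\le Q/2$ of them. Let $K$ count the other queries. Each iteration adds to $K$ with conditional probability at most $s^2/V\le Q/(4N)$. Hence $E\,2^K\le e^{Q/4}$, and

$$\Pr(K>Q/2)\le e^{Q/4}2^{-Q/2}\le e^{-Q/11}.$$

Next, $E_n2^{-Z_n}=1-E_nw_n^2/(2V)$, so

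$$E\Big[2^{-\sum_nZ_n}\exp\Big(\frac1{2V}\sum_nE_nw_n^2\Big)\Big]\le1.$$

If the first inequality in (ii) holds and the second fails, the quantity in brackets exceeds $2^{-Q}e^{2Q}\ge e^Q$. By Markov's inequality, this has probability at most $e^{-Q}$. ■

*Lemma 4.3:* Let $\beta_j=0$ if $H_j\le Q$, and $\beta_j=(\frac1N\sum_nE_nw_n^2)^{1/2}$ otherwise. With probability at least $1-\delta$, for all $j\ge1$, every node $c$ of level $j$ and its parent $z$ satisfy

$$\frac1N\sum_n\big[\ell_n(h_{n,z})-\ell_n(h_{n,c})\big]\le26\,\varphi(D_j,\tau_j)+4\,\varphi(D_j,\beta_j^2).$$

*Proof:* Fix $j$ and drop it from $D,S,\tau,\lambda,\kappa,\beta$. We bound the total weight of the children of $z$ from above and the weight of $c$ from below.

For $j\ge2$, each leaf below $z$ is within $\alpha_{j-1}+\alpha_j+\dots\le2\alpha_{j-1}$ of the cover element $z$. Both $h_{n,z}$ and $h_{n,c}$ are averages of these leaves, so $\|\Delta_{n,c}\|\le D$. For $j=1$ this follows from the diameter of $\mathcal U$.

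We can write $R_{n,c}=2\langle u-y_{n,j},\Delta_{n,c}\rangle$ with $u=\frac34h_{n,z}(x_n)+\frac14h_{n,c}(x_n)\in\mathcal U$. Given the past and $x_n$, both $u$ and $\Delta_{n,c}$ are fixed. Lemma 4.2(i) for corrected labels, or $\hat u_n\in\mathcal U$ for imputed labels, then gives

$$\tfrac12\kappa^2E_nR_{n,c}^2\le2\kappa^2S\,E_n\|\Delta_{n,c}\|^2=\tfrac12\kappa\lambda\,E_n\|\Delta_{n,c}\|^2. \tag{5}$$

Let $\Phi_n$ be the total weight of the children of $z$. Step 1 ensures $\sum_cW_{n,c}\Delta_{n,c}=0$, so the inner products in $\sum_cW_{n,c}R_{n,c}$ cancel. By Eqs. 4 and 5,

$$E_n\Phi_{n+1}\le\Phi_n+\frac{\kappa(\lambda-1)}2\sum_cW_{n,c}E_n\|\Delta_{n,c}\|^2\le\Phi_n\,e^{\kappa(\lambda-1/2)D^2/2}.$$

The second inequality uses $\max\{0,\lambda-1\}\le\lambda-\frac12$. Since $\Phi_1\le e^{H_j}$, Markov's inequality shows that, except with probability $e^{-H_j}$,

$$\log\Phi_{N+1}\le2H_j+\tfrac12N\kappa(\lambda-\tfrac12)D^2. \tag{6}$$

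In the other direction, $1/\psi(\kappa R_{n,c})\le\psi(-\kappa R_{n,c})$ and Eq. 5 give

$$E_n\frac1{\psi(\kappa R_{n,c})}\le\exp\Big(-\kappa E_nR_{n,c}+\frac{\kappa\lambda}2E_n\|\Delta_{n,c}\|^2\Big).$$

Therefore $W_{n+1,c}^{-1}\exp\big(\kappa\sum_{i\le n}E_i[R_{i,c}-\frac\lambda2\|\Delta_{i,c}\|^2]\big)$ is a nonnegative supermartingale that starts at 1. Except with probability $e^{-H_j}$,

$$\kappa\sum_nE_n\big[R_{n,c}-\tfrac\lambda2\|\Delta_{n,c}\|^2\big]\le H_j+\log W_{N+1,c}\le H_j+\log\Phi_{N+1}. \tag{7}$$

Level $j$ has at most $e^{H(\alpha_j)}$ nodes and at most as many parents. Its total failure probability is thus at most $2e^{H(\alpha_j)-H_j}=\delta2^{-j}$, and these sum to at most $\delta$. Assume from now on that Eqs. 6 and 7 hold everywhere.

Expanding the squared loss gives

$$\ell_n(h_{n,z})-\ell_n(h_{n,c})=E_n\big[R_{n,c}-\tfrac12\|\Delta_{n,c}\|^2+2\langle y_{n,j}-\tilde\pi(x_n),\Delta_{n,c}\rangle\big].$$

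Let $\bar\Delta^2=\frac1N\sum_nE_n\|\Delta_{n,c}\|^2\le D^2$. Then

$$\begin{aligned}
&\frac1N\sum_n\big[\ell_n(h_{n,z})-\ell_n(h_{n,c})\big]\\
&\quad\le\frac{3H_j}{\kappa N}+\tfrac12(\lambda-\tfrac12)D^2+\tfrac12(\lambda-1)\bar\Delta^2+2\beta\bar\Delta\\
&\quad\le\Big[\frac{12\tau}{\lambda}+(\lambda-\tfrac12)D^2\Big]+\Big[2\beta\bar\Delta-\tfrac14\bar\Delta^2\Big].
\end{aligned}$$

Line two combines Eqs. 6 and 7, and bounds the inner product by Lemma 4.2(i) and Cauchy–Schwarz. Line three uses $\bar\Delta\le D$ and the definitions of $\kappa$ and $\tau$.

If $\sqrt\tau\le D/2$, the first bracket equals $24\tau=24\varphi(D,\tau)$. Otherwise it is at most $13D\sqrt\tau$, which is at most $26\varphi(D,\tau)$. The second bracket is at most $\min\{4\beta^2,2\beta D\}\le4\varphi(D,\beta^2)$. ■

*Theorem 4.4:* With probability at least $1-\delta-2e^{-Q/11}$, DASH requests at most $Q$ labels and

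$$\mathcal E_N\le2\alpha_J+208\sum_{j=1}^J\varphi(\alpha_{j-1},t_j),\qquad t_j=\frac{H_j}N+s^2\min\Big\{1,\frac{H_j}Q\Big\}.$$

*Proof:* Work on the events of Lemmas 4.2(ii) and 4.3.

If $H_j\le Q$, then $\beta_j=0$ and $\tau_j=2H_j/N+4s^2H_j/Q\le4t_j$. The bound of Lemma 4.3 is then at most $26\cdot8\,\varphi(\alpha_{j-1},t_j)$.

If $H_j>Q$, then $\tau_j\le t_j$ and

$$\beta_j^2\le4VQ/N=4Q/N+16s^2\le16t_j.$$

The bound is then at most $(26\cdot4+4\cdot16)\,\varphi(\alpha_{j-1},t_j)$. In both cases the constant is at most 208.

Given $\pi\in\Pi$, choose a leaf $\pi'$ within $\alpha_J$ of it. Since $\mathcal U$ has diameter at most 1, $\ell_n(\pi')\le\ell_n(\pi)+2\alpha_J$. Sum Lemma 4.3 along the path from the root to $\pi'$. The left sides telescope to $\frac1N\sum_n[\ell_n(\pi_n)-\ell_n(\pi')]$. Taking the supremum over $\pi$ finishes the proof. ■

For example, if $\Pi$ is finite, then $J=1$ and $\alpha_1=0$ give

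$$\mathcal E_N\le208\Big(\frac1N+\frac{(Lr+2\omega)^2}{Q}\Big)\log\frac{4|\Pi|}\delta.$$

The squared radius, which SHIV's bound pays in full, is now divided by the number of labels. No training error appears.

*Corollary 4.5:* Let $\mathcal X$ have dimension $d$ and let $\omega=0$. For suitable scales, the following hold with the probability in Theorem 4.4.

(a) If $\Pi$ is parametric, then $\mathcal E_N=\tilde O(k/N+kQ^{-1-2/d})$. Hence, with $N=\tilde O(T)$ roll outs and $Q=\tilde O(T^{d/(d+2)})$ labels, some $\pi_n$ has loss at most $\epsilon_N+O(1/T)$.

(b) If $H(\alpha)=O(\alpha^{-q})$ with $q>0$, then $\mathcal E_N=\tilde O(N^{-e_0(q)}+Q^{-e(q,d)})$, where $e_0(q)=\min\{\frac2{2+q},\frac1q\}$ and

$$e(q,d)=\begin{cases}\frac2{2+q}\big(1+\frac2d\big)&:q\le\min\{2,d\}\\[.5ex] \frac1q+\frac1d&:2\le q\le d\\[.5ex] \frac2d&:q\ge d.\end{cases}$$

*Proof:* We may assume $N\ge2$. Take $s=\Theta(Q^{-1/d})$. For (a), use $J=1$ and $\alpha_1=1/N$.

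For (b), use $\alpha_j=2^{-j}$ and $J=\lceil(\log_2N)/q\rceil$, so that $\alpha_J\le N^{-1/q}\le N^{-e_0(q)}$. Write $\alpha=\alpha_{j-1}$, and note that $\alpha^{-q}\le N$ and $H_j=\tilde O(\alpha^{-q})$. By subadditivity, the $j$-th term in Theorem 4.4 is

$$\tilde O\big(\varphi(\alpha,\alpha^{-q}/N)+\varphi(\alpha,t)\big),\qquad t=s^2\min\{1,\alpha^{-q}/Q\}.$$

We have three bounds:

$$\begin{aligned}
\varphi(\alpha,t)&\le(\alpha^qt)^{2/(2+q)}\le(s^2/Q)^{2/(2+q)}&&\text{if }q\le2,\\
\varphi(\alpha,t)&\le\alpha\sqrt t\le sQ^{-1/q}&&\text{if }q\ge2,\\
\varphi(\alpha,t)&\le s^2&&\text{for all }q.
\end{aligned}$$

Line one bounds the minimum by a geometric mean with weight $\frac{2-q}{2+q}$ on $t$. Line two uses $\min\{1,z\}\le z^{2/q}$. The three lines give the three values of $e(q,d)$. The first two, with $(s,Q)$ replaced by $(1,N)$, also give $\varphi(\alpha,\alpha^{-q}/N)\le N^{-e_0(q)}$. There are $O(\log N)$ terms in the sum. ■

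**Strongly Convex Analysis** Under the strong convexity assumed in Theorem 4.1, online gradient descent [7] can replace the tree. An iteration then costs one nearest neighbor search and one projected gradient step, and every $\pi_n$ lies in $\Pi$.

*Theorem 4.6:* Let $\Pi=\{\pi_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^k$ closed and convex. Suppose $\pi_\theta(x)$ is differentiable in $\theta$ with $\|\partial_\theta\pi_\theta(x)\|_{\rm op}\le G$, and each map $\theta\mapsto\ell_n(\pi_\theta)$ is $\mu$-strongly convex. Sample and query $x_n$ as before, and use $\pi_n=\pi_{\theta_n}$, where

$$g_n=2\,\partial_\theta\pi_{\theta_n}(x_n)^\top\big(\pi_{\theta_n}(x_n)-y_n\big),\qquad\theta_{n+1}=\mathrm{Proj}_\Theta\Big(\theta_n-\frac{2g_n}{\mu n}\Big).$$

Then at most $Q$ labels are requested with probability at least $1-2e^{-Q/11}$, and

$$E\,\mathcal E_N\le\frac{16G^2}{\mu}(1+\log N)\Big(\frac1N+\frac{2s^2}Q\Big).$$

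*Proof:* The label bound is Lemma 4.2(ii). By Lemma 4.2(i), $E_ng_n$ is the gradient of $\ell_n(\pi_\theta)$ at $\theta_n$. Both $g_n$ and $g_n'=E_ng_n-g_n$ have second moment at most $\Gamma=4G^2(1+V)$. Strong convexity gives $\ell_n(\pi_n)-\ell_n(\pi_\theta)\le A_n+B_n$, where

$$A_n=\langle g_n,\theta_n-\theta\rangle-\tfrac\mu4\|\theta_n-\theta\|^2,\qquad B_n=\langle g_n',\theta_n-\theta\rangle-\tfrac\mu4\|\theta_n-\theta\|^2.$$

Projection does not increase the distance to $\theta\in\Theta$, so

$$A_n\le\frac{\mu(n-1)}4\|\theta_n-\theta\|^2-\frac{\mu n}4\|\theta_{n+1}-\theta\|^2+\frac{\|g_n\|^2}{\mu n}.$$

Thus $\sum_nA_n\le\sum_n\|g_n\|^2/(\mu n)$ for every $\theta\in\Theta$.

With $z_n=\theta_n-2g_n'/\mu$, we have $B_n=\|g_n'\|^2/\mu-\frac\mu4\|z_n-\theta\|^2$. Let $\bar z_n$ be the mean of $z_1,\dots,z_n$. The update formula for a sample variance gives

$$\sum_n\|z_n-\theta\|^2\ge\sum_n\|z_n-\bar z_N\|^2=\sum_{n\ge2}\Big(1-\frac1n\Big)\|z_n-\bar z_{n-1}\|^2.$$

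Since $E_ng_n'=0$, we have $E\|z_n-\bar z_{n-1}\|^2\ge4E\|g_n'\|^2/\mu^2$. Therefore $E\sup_\theta\sum_nB_n\le\sum_nE\|g_n'\|^2/(\mu n)$. Adding the two parts gives $E\,\mathcal E_N\le2\Gamma(1+\log N)/(\mu N)$, and Eq. 2 completes the proof. ■

**Lower Bound Analysis** We now allow the learner any number of roll outs and at most $Q$ labels at any states, visited or not. We consider two settings:

- **(F)** The dynamics are fixed and the learner's policies lie in $\Pi$, as they do for DAgger and SHIV.
- **(A)** The dynamics are adversarial and the learner's policies are arbitrary.

The constructions use bumps with random signs, following Bakhvalov [1] and Assouad's method.

*Theorem 4.7:* Let $\mathcal U=[-\frac12,\frac12]$ and $\omega=0$. Let $r$ now satisfy $P(r)\ge9Q$ and $s=Lr\le1$. Fix an integer $1\le k\le Q$ and a number $0<a\le1$. In each case below there are dynamics and a class of $L$-Lipschitz policies such that every learner obeys the stated bound for some $L$-Lipschitz supervisor.

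(a) In both (F) and (A), $E\,\mathcal E_N\ge s^2k/(64Q)$. In the supremum norm, the class is a $k$-dimensional cube of radius $\frac s4\sqrt{k/Q}$.

(b) In both (F) and (A), $E\,\mathcal E_N\ge as^2/8$. The class is a $2Q$-dimensional cube of radius $as/2$.

(c) With fixed dynamics and arbitrary policies, $E\,\mathcal E_N\ge s^2k/(72Q)$. The class has at most $(16Q)^k$ members and contains the supervisor.

*Proof:* Take $m\le9Q$ points $x^1,\dots,x^m$ with pairwise distances greater than $r$. For $v\in[-1,1]^m$, define

$$b_c(x)=L\max\{0,\;r/2-\mathrm{dist}(x,x^c)\},\qquad f_v=\sum_cv_cb_c.$$

The bumps $b_c$ have height $s/2$ and are positive on disjoint sets. If $x$ and $x'$ lie in different bumps $c$ and $c'$, the triangle inequality gives $b_c(x)+b_{c'}(x')\le L\,\mathrm{dist}(x,x')$. Each bump is $L$-Lipschitz, so $f_v$ is too.

The supervisor is $f_\xi$ for a random vector $\xi$. A label reveals at most one entry of $\xi$. The state stays at its initial value throughout a roll out. Under fixed dynamics that value is uniform on the $m$ points. In (A) it is uniform on the points whose entries are still unrevealed. Roll outs therefore carry no further information about $\xi$.

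In each case we exhibit a random $\pi^*\in\Pi$ and bound $E[\ell_n(\pi_n)-\ell_n(\pi^*)]$ from below for every $n$. This bounds $E\,\mathcal E_N$ on average over $\xi$, and hence for some $\xi$. Below, "revealed" means revealed before $\pi_n$ is chosen. We measure controls in units of $s/2$ and losses in units of $s^2/4$.

*(a)* Use $k$ blocks of $M=\lceil8Q/k\rceil$ points, so that $8Q\le m\le9Q$. Put $\gamma=\frac12\sqrt{k/Q}$. Let $\Pi$ consist of the $f_v$ with $v$ constant on each block and $|v_c|\le\gamma$. Draw independent uniform signs $\zeta_1,\dots,\zeta_k$. Given these, draw independent signs $\xi_c$ with mean $\gamma\zeta_i$ in block $i$. Let $\pi^*$ have coefficient $\gamma\zeta_i$ on block $i$.

Let $\bar\zeta_i$ be the posterior mean of $\zeta_i$. A newly revealed entry of block $i$ takes the value $\xi_c=\pm1$ with probability $(1+\gamma\bar\zeta_i\xi_c)/2$. By Bayes' rule, it changes $\bar\zeta_i$ by $\gamma\xi_c(1-\bar\zeta_i^2)/(1+\gamma\bar\zeta_i\xi_c)$ and leaves the other posterior means unchanged. This increment has mean zero and second moment

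$$\frac{\gamma^2(1-\bar\zeta_i^2)^2}{1-\gamma^2\bar\zeta_i^2}\le\gamma^2.$$

Let $Y_i$ be the sum of $\xi_c-\gamma\zeta_i$ over the revealed entries of block $i$. Given $\zeta$, its increments have mean zero and variance at most 1. At most $Q$ entries are revealed, so orthogonality of martingale increments gives

$$\sum_iE\bar\zeta_i^2\le\gamma^2Q=k/4,\qquad\sum_iEY_i^2\le Q. \tag{8}$$

At a point $x^c$ of block $i$, the loss of a control $\theta$ minus the loss of $\pi^*$ is

$$(\theta-\gamma\zeta_i)^2-2(\theta-\gamma\zeta_i)(\xi_c-\gamma\zeta_i).$$

Given the learner's observations, the first term has mean at least $\gamma^2(1-\bar\zeta_i^2)$. The second has mean zero if $\xi_c$ is unrevealed.

In (A), at least $7m/8$ points are unrevealed. The expected difference in loss is thus at least

$$\gamma^2\Big(1-\frac8{7k}\sum_iE\bar\zeta_i^2\Big)\ge\frac57\gamma^2.$$

In (F), the learner uses a single control $\theta_i$ at all points of block $i$. The expected difference is

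$$\begin{aligned}
&\frac1m\sum_iE\big[M(\theta_i-\gamma\zeta_i)^2-2(\theta_i-\gamma\zeta_i)Y_i\big]\\
&\quad\ge\frac1m\sum_iE\Big[\frac M2(\theta_i-\gamma\zeta_i)^2-\frac{2Y_i^2}M\Big]\\
&\quad\ge\frac38\gamma^2-\frac{2Q}{M^2k}\ \ge\ \frac{\gamma^2}4.
\end{aligned}$$

Line two is Young's inequality. Line three uses Eq. 8 and $M\ge8Q/k$. Restoring units gives $s^2k/(64Q)$ in both settings.

*(b)* Take $m=2Q$, $\Pi=\{f_v:|v_c|\le a\}$, independent uniform signs $\xi_c$, and $\pi^*=f_{a\xi}$. At an unrevealed point any control has expected loss at least 1, while $\pi^*$ has loss $(1-a)^2\le1-a$. In (A), only such points are visited. In (F), they carry at least half of the probability, and no policy of $\Pi$ beats $\pi^*$ at any point. The expected difference is at least $a/2$, which is $as^2/8$ in the original units.

*(c)* Use the blocks of (a). Independently in each block, let $\xi$ have one nonzero entry, with uniform position and uniform sign. Let $\Pi$ be the set of the $(2M)^k\le(16Q)^k$ possible supervisors, and let $\pi^*=f_\xi$.

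Call a reveal early if fewer than $M/2$ entries of its block were revealed before it. An early reveal finds the nonzero entry with conditional probability at most $2/M$. At most $2Q/M$ blocks receive a reveal that is not early. The expected number of nonzero entries found is therefore at most $4Q/M\le k/2$.

A nonzero entry that has not been found has a uniform sign, given its position and the learner's observations. It contributes at least $1/m$ to the expected loss. The total is at least $k/(18Q)$, which is $s^2k/(72Q)$ in the original units. ■

*Corollary 4.8:* Let $\mathcal X$ have dimension $d$, let $Q$ be large, and let $N$ be arbitrary.

(a) A one-parameter class forces $E\,\mathcal E_N=\Omega(Q^{-1-2/d})$ in (F) and (A). On $[0,1]^d$, a single parametric class forces this for every learner under fixed dynamics. An excess loss of $O(1/T)$ therefore requires $\Omega(T^{d/(d+2)})$ labels.

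(b) For every $q>0$, some convex class with $H(\alpha)\le C\alpha^{-q}$, where $C$ does not depend on $Q$, forces $E\,\mathcal E_N=\Omega(Q^{-e(q,d)})$ in (F) and (A).

*Proof:* Take $s=\Theta(Q^{-1/d})$. For (a), apply parts (a) and (c) of Theorem 4.7 with $k=1$. In part (c) we have $\epsilon_N=0$, so the class may be enlarged to the fixed family $x\mapsto\theta_0\max\{0,\theta_1-L\|x-z\|\}$, with $|\theta_0|\le1$, $0\le\theta_1\le\frac12$ and $z\in[0,1]^d$.

For (b), a cube of dimension $k'$ and radius $A$ has

$$H(\alpha)\le k'\log\lceil A/\alpha\rceil\le C_qk'(A/\alpha)^q,$$

so it suffices to have $k'A^q=O(1)$. If $q\le\min\{2,d\}$, use Theorem 4.7(a) with $k=\lfloor Q^{q(d+2)/(d(2+q))}\rfloor\le Q$. Then $kA^q=O(k^{1+q/2}Q^{-q/2-q/d})=O(1)$, and $s^2k/Q=\Theta(Q^{-e(q,d)})$. Otherwise use Theorem 4.7(b) with $a=\min\{1,Q^{1/d-1/q}\}$. Then $A=O(Q^{-1/q})$ and $as^2=\Theta(Q^{-e(q,d)})$. ■

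## V. Discussion of Analysis

Corollaries 4.5 and 4.8 match up to logarithmic factors. To compare them directly, freeze DASH if it would exceed $Q$ labels, take $\delta=1/N$, and let $N$ be a large enough power of $Q$. Since $\mathcal E_N\le1$, the upper bounds then hold in expectation under a hard budget.

The earlier bounds that we know for this problem use either the size of $\Pi$ or the smoothness of the supervisor. Labeling one state per roll out gives an excess loss of $\tilde O(1/Q)$ for strongly convex or finite classes [11], [16], and $\tilde O(Q^{-e_0(q)})$ through online nonparametric regression [6], [14]. Interpolating the supervisor gives $Q^{-2/d}$ for independent states [8], which is also the order of SHIV's radius term. The online version of that interpolation problem is studied in [5]. The selective sampling bounds of [18] concern discrete controls, a realizable expert model and margins, so they do not cover our setting.

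DASH uses both properties at once. The table lists the exponent of $1/Q$ in the excess loss.

| Policy class | Better of the earlier exponents | DASH and the lower bound |
|---|---|---|
| Parametric | $\max\{1,\frac2d\}$ | $1+\frac2d$ |
| $q\le\min\{2,d\}$ | $\max\{\frac2{2+q},\frac2d\}$ | $\frac2{2+q}(1+\frac2d)$ |
| $2\le q\le d$ | $\max\{\frac1q,\frac2d\}$ | $\frac1q+\frac1d$ |
| $q\ge d$ | $\frac2d$ | $\frac2d$ |

The gain is strict for parametric classes and for every $q<d$. A term of the order of SHIV's squared radius is unavoidable only when the entropy exponent of $\Pi$ reaches that of all Lipschitz policies on the cube. For parametric classes, the total number of labels needed is $o(T)$ in every fixed dimension, which is asymptotically less than labeling one trajectory.

One special case is classical. With constant policies and a fixed, known state distribution, the task is numerical integration, and $Q^{-1-2/d}$ is Bakhvalov's mean squared error [1], [10]. Our contribution is to attain this rate for every parametric class under unknown distributions that react to the learner, and to find the exponents beyond the parametric case.

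The guarantees concern DASH and its gradient variant, and say nothing new about the unmodified SHIV update. As in [9], the loss is quadratic and $\epsilon_N$ refers to the algorithm's own roll outs. The tree takes time proportional to the size of its covers, so our efficient guarantee is the strongly convex one. For nonparametric classes, we leave open whether policies outside $\Pi$ can beat $e(q,d)$ under fixed dynamics.
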